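# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE ROBUST SQP ALGORITHM OF LIU AND YUAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Yuan [*SIAM J. Sci. Comput.*, 22 (2000), pp. 517–534] showed that every feasible accumulation point of their robust SQP algorithm is a Kuhn–Tucker point, provided that the penalty parameters and the QP multipliers are bounded. A short, self-contained proof of this theorem is given. As in their work, the Hessian approximations are bounded and uniformly positive definite, and the measure of constraint violation is convex. Second derivatives and boundedness of the iterates and directions are not needed. The proof uses neither the optimality conditions of the nonsmooth subproblem nor a uniform Taylor estimate. The case of unbounded penalty parameters is treated separately, and three examples show the limits of the results.

**Key words.** SQP algorithm, exact penalty function, Armijo rule, global convergence

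**AMS subject classifications.** 65K10, 90C30, 90C55

## 1. Introduction

Let $f:R^n\to R$ and $c=(c_1,\dots,c_m)^T:R^n\to R^m$ be continuously differentiable, and let $E$ and $I$ partition $\{1,\dots,m\}$. The problem under study is

$$\min f(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in E),\qquad c_i(x)\ge 0\ \ (i\in I). \tag{1.1}$$

The SQP method of Han [7] and Powell [11] breaks down when the linearized constraints have no solution. Burke and Han [5] avoid this by modifying the constraint region of the subproblem. Liu and Yuan [8] split the step instead. An unconstrained nonsmooth subproblem reduces the constraint violation, and a QP that is always feasible reduces the objective.

The main global convergence theorem for their algorithm is [8, Theorem 4.7]. It states that if the penalty parameters and QP multipliers are bounded, then every feasible accumulation point is a Kuhn–Tucker point. Its proof has three stages.

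- The line search is analyzed by means of a directional derivative estimate from [4] and the mean value theorem.
- The directions are shown to tend to zero. This stage requires a decrease that is uniform in the iteration number, which is asserted in [8, (4.26)] without a lower bound on the step-lengths.
- The subdifferential optimality system of the nonsmooth subproblem is merged with that of the QP. The new multipliers are bounded through the dual norm, and the index sets are followed to the limit.

We know of no other proof for this algorithm. Analyses of related methods, such as those of Burke and Engle [3, Theorem 4.1] and Oztoprak and Byrd [9], obtain uniform decrease from explicit step-length bounds, using Lipschitz continuous derivatives and bounded directions.

Our proof rests on three observations.

1. The nonsmooth subproblem need not be analyzed. Once the penalty parameter has settled, the penalty test supplies all that is needed about its solution. Its subgradients, the dual norm, and the merged multipliers therefore disappear.
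2. The QP constraints form a single inclusion in a fixed cone. One identity then gives descent, and the inclusion passes to the limit without any discussion of index sets.
3. The line search has to be examined at one point only, namely the accumulation point.

The result, Theorem 4.3, keeps the assumptions of [8] on the Hessian approximations and the norm. It drops the second derivatives and the boundedness of the iterates and directions, and it also covers infeasible accumulation points.

Several ingredients are known. Lemma 4.1 is essentially the estimate [8, (4.11)–(4.13)], which we derive again. Lemma 4.2 is standard in composite optimization; see Burke [2] and [3, Lemma 3.1]. Establishing decrease at a limit point and transferring it to nearby iterates is a classical device, used systematically by Polak [10]. Our contribution is the reduction of the theorem to these elementary facts.

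Section 2 restates the algorithm, and section 3 gives the definitions and assumptions. The whole proof of the main theorem is in section 4. Section 5 deals with unbounded penalty parameters, and section 6 contains the examples. The local result [8, Theorem 5.7] concerns a modified algorithm and is not treated here.

## 2. The algorithm

Write $A(x)=\nabla c(x)^T$ for the Jacobian and $|\cdot|$ for the Euclidean norm. The constraints of (1.1) say that $c(x)$ lies in the cone

$$K=\{y\in R^m:\ y_i=0\ (i\in E),\ \ y_i\ge0\ (i\in I)\}.$$

Let $y_-$ have components $y_i$ for $i\in E$ and $\min(0,y_i)$ for $i\in I$, and put $y_+=y-y_-$. For a norm $\|\cdot\|$ on $R^m$, define

$$h(y)=\|y_-\|,\qquad \phi(x,r)=f(x)+r\,h(c(x)),$$

$$\Delta(x,d,r)=\nabla f(x)^Td+r\,[\,h(c(x)+A(x)d)-h(c(x))\,].$$

We require $h$ to be convex, as it is for every $l_p$ norm. This is the meaning we give to the term "convex norm" in [8]. The property is used there in (4.11), and Example 6.3 shows that the theorem is false without it. Thus $h$ is Lipschitz continuous, positively homogeneous, and subadditive, and it vanishes exactly on $K$.

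At the iterate $x_k$, let $g_k=\nabla f(x_k)$ and $A_k=A(x_k)$. Let $P_k$ be the coordinate projection that keeps the indices in $E\cup\{i\in I:c_i(x_k)\le0\}$, and let $Q_k$ be the complementary projection. Then

$$P_kc(x_k)=c(x_k)_-,\qquad Q_kc(x_k)=c(x_k)_+. \tag{2.1}$$

The following is Algorithm 2.1 of [8] in this notation. The vectors $p_k$ and $q_k$ are called $d_{k1}$ and $d_{k2}$ there, and the norm of a subvector is taken after padding it with zeros.

**ALGORITHM 2.1.**

*Step 0.* Choose $x_0$, a symmetric positive definite $B_0$, and constants $r_0>0$, $\rho>0$, $\beta\in(0,1)$, $\mu\in(0,\frac12)$. Set $k=0$.

*Step 1.* Let $p_k$ minimize

$$\psi_k(p)=\tfrac12p^TB_kp+r_k\,h\big(P_k(c(x_k)+A_kp)\big). \tag{2.2}$$

Let $\tau_k$ be the largest number in $(0,1]$ for which

$$b_k:=Q_k\big(c(x_k)+\tau_kA_kp_k\big)\ge0. \tag{2.3}$$

Let $q_k$ solve

$$\min\ g_k^Tq+\tfrac12q^TB_kq\quad\text{s.t.}\quad b_k+A_kq\in K. \tag{2.4}$$

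Put $d_k=\tau_kp_k+q_k$, and stop if $d_k=0$.

*Step 2.* Put $\delta_k=h(c(x_k))-h(P_k(c(x_k)+A_kp_k))$. If

$$g_k^Tp_k+\tfrac12p_k^TB_kp_k\le r_k\delta_k, \tag{2.5}$$

set $r_{k+1}=r_k$. Otherwise set $r_{k+1}=\max\{2r_k+\rho,\ (g_k^Tp_k+p_k^TB_kp_k)/\delta_k\}$.

*Step 3.* Let $t_k$ be the largest $t\in\{\beta,\beta^2,\dots\}$ such that

$$\phi(x_k+td_k,r_{k+1})-\phi(x_k,r_{k+1})\le\mu t\,\Delta(x_k,d_k,r_{k+1}), \tag{2.6}$$

and set $x_{k+1}=x_k+t_kd_k$.

*Step 4.* Choose $B_{k+1}$, increase $k$ by one, and return to Step 1.

Nothing in sections 4 and 5 changes if $t=1$ is also tried in Step 3.

Since $b_k\in K$, the vector $q=0$ is feasible for (2.4). The constraints of (2.4) are linear, so $q_k$ has a multiplier vector $\lambda_k$:

$$g_k+B_kq_k=A_k^T\lambda_k,\qquad (\lambda_k)_i\ge0,\quad(\lambda_k)_i\,(b_k+A_kq_k)_i=0\quad(i\in I). \tag{2.7}$$

If (2.5) fails, then $p_k\ne0$, and $\psi_k(p_k)\le\psi_k(0)$ gives $\delta_k>0$. Hence Step 2 is well defined, and in either of its cases

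$$g_k^Tp_k+\tfrac12p_k^TB_kp_k\le r_{k+1}\delta_k. \tag{2.8}$$

## 3. Stationary points

We use the terminology of [8].

**DEFINITION 3.1.** *A point $x$ is*

(1) *a strong stationary point, or Kuhn–Tucker point, if it is feasible and there is a $\lambda\in R^m$ with $\nabla f(x)=A(x)^T\lambda$ and with $\lambda_i\ge0$, $\lambda_ic_i(x)=0$ for $i\in I$;*

(2) *an infeasible stationary point if it is infeasible and $h(c(x)+A(x)d)\ge h(c(x))$ for all $d\in R^n$.*

The following conditions are in force in sections 4 and 5.

*Assumption* 3.2. The functions $f$ and $c$ are continuously differentiable, and $h$ is convex. The matrices $B_k$ are symmetric, with eigenvalues in a fixed interval $[M_1,M_2]$, where $0<M_1\le M_2<\infty$.

## 4. Global convergence

We begin by showing that the predicted decrease controls both parts of the step.

**LEMMA 4.1.** *At every iteration,*

$$\Delta(x_k,d_k,r_{k+1})\le-\tfrac12M_1\big(|\tau_kp_k|^2+|q_k|^2\big). \tag{4.1}$$

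*Proof.* Omit the index $k$ and write $c$ for $c(x_k)$. The definition of $b$ gives the identity

$$c+Ad=(1-\tau)Pc+\tau P(c+Ap)+(b+Aq).$$

The last term lies in $K$, and $h(Pc)=h(c)$ by (2.1). Subadditivity and homogeneity of $h$ therefore yield $h(c+Ad)-h(c)\le-\tau\delta$. Comparing $q$ with the feasible vector $0$ in (2.4) gives $g^Tq\le-\frac12q^TBq$. Together with (2.8), these inequalities show that

$$\Delta(x_k,d_k,r_{k+1})\le\tau(g^Tp-r_{k+1}\delta)+g^Tq\le-\tfrac12\tau\,p^TBp-\tfrac12q^TBq.$$

Since $\tau\ge\tau^2$, (4.1) follows. ∎

**LEMMA 4.2.** *If $r>0$ and $\Delta(x,d,r)<0$, then for all sufficiently small $t>0$,*

$$\phi(x+td,r)-\phi(x,r)<\mu t\,\Delta(x,d,r). \tag{4.2}$$

*Proof.* Since $h$ is Lipschitz continuous, $h(c(x+td))=h(c(x)+tA(x)d)+o(t)$. By convexity of $h$, the left side of (4.2) is then at most $t\Delta(x,d,r)+o(t)$. This suffices because $\mu<1$. ∎

In particular, Step 3 terminates whenever $d_k\ne0$. We can now prove the main result, whose last assertion contains [8, Theorem 4.7].

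**THEOREM 4.3.** *Under Assumption 3.2, let Algorithm 2.1 generate an infinite sequence with $\{r_k\}$ bounded, and let $x_k\to x^*$ along an infinite index set $S$. Then $\tau_kp_k\to0$ and $q_k\to0$ along $S$. If $\{\lambda_k:k\in S\}$ is also bounded, then each of its cluster points $\lambda^*$ satisfies*

$$\nabla f(x^*)=A(x^*)^T\lambda^*,\qquad\lambda_i^*\ge0,\quad\lambda_i^*\max(0,c_i(x^*))=0\quad(i\in I). \tag{4.3}$$

*If, in addition, $x^*$ is feasible, then it is a strong stationary point of* (1.1).

*Proof.* Each increase more than doubles $r_k$, so $r_k$ equals a constant $r$ for large $k$. From then on $\phi(x_k,r)$ is nonincreasing, by (2.6) and (4.1). It tends to $\phi(x^*,r)$ along $S$, and hence along the whole sequence. Thus

$$\phi(x_{k+1},r)-\phi(x_k,r)\to0. \tag{4.4}$$

Put $u_k=\tau_kp_k$. Since $\Delta(x_k,d_k,r)\ge g_k^T(u_k+q_k)-rh(c(x_k))$, inequality (4.1) shows that $(u_k,q_k)$ is bounded on $S$. Take any subsequence of $S$ on which it converges, say to $(u,q)$, and put $d=u+q$.

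Suppose that $(u,q)\ne0$. Then $\Delta(x^*,d,r)<0$ by (4.1) and continuity, so Lemma 4.2 gives a fixed $t\in\{\beta,\beta^2,\dots\}$ for which (4.2) holds at $(x^*,d)$. This strict inequality persists at $(x_k,d_k)$ for all large $k$ in the subsequence. For these $k$ we have $t_k\ge t$, and so

$$\phi(x_{k+1},r)-\phi(x_k,r)\le\mu t\,\Delta(x_k,d_k,r)\to\mu t\,\Delta(x^*,d,r)<0.$$

This contradicts (4.4). Hence $(u_k,q_k)\to0$ along $S$.

It follows from (2.1) and (2.3) that, along $S$,

$$B_kq_k\to0,\qquad b_k+A_kq_k=c(x_k)_++Q_kA_ku_k+A_kq_k\to c(x^*)_+. \tag{4.5}$$

Taking limits in (2.7) gives (4.3). At a feasible point, (4.3) is the Kuhn–Tucker condition. ∎

The proof yields three further facts.

First, the minimality of $p_k$ was used only to justify (2.8) at iterations where the penalty parameter increases. At all later iterations (2.8) is simply the test (2.5). So the theorem holds for any choice of the vectors $p_k$, as long as the iteration is defined and (2.5) eventually holds.

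Second, the bound on $\lambda_k$ enters only at the last limit. Without it, (2.7) and (4.5) still give $g_k-A_k^T\lambda_k\to0$ along $S$. They also give $(\lambda_k)_i=0$ for large $k\in S$ whenever $i\in I$ and $c_i(x^*)>0$. A feasible $x^*$ therefore satisfies the approximate Kuhn–Tucker condition studied in [1, 12].

Third, at an infeasible $x^*$, (4.3) is the Kuhn–Tucker condition for minimizing $f$ subject to the shifted constraints $c(x)-c(x^*)_-\in K$. Fu and Chen [6] obtain conclusions of this kind for a different SQP method.

## 5. Unbounded penalty parameters

This section is not needed for Theorem 4.3. It gives a short treatment of the case considered in [8, Lemmas 4.4 and 4.5]. Alternatives of the same form are known for related methods [9, 13].

Recall the Mangasarian–Fromovitz condition at a feasible point $x^*$. It requires that the gradients $\nabla c_i(x^*)$, $i\in E$, be linearly independent, and that some vector $z$ orthogonal to them satisfy $\nabla c_i(x^*)^Tz>0$ for every active inequality.

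**PROPOSITION 5.1.** *Under Assumption 3.2, let $x_k\to x^*$ along an infinite set of iterations at which* (2.5) *fails. Then $x^*$ is either an infeasible stationary point or a feasible point at which the Mangasarian–Fromovitz condition fails.*

*Proof.* All estimates are taken along the given set, on which $r_k\to\infty$. Strong convexity of $\psi_k$ and the failure of (2.5) give

$$\tfrac12M_1|p_k|^2\le\psi_k(0)-\psi_k(p_k)<g_k^Tp_k. \tag{5.1}$$

In particular, $p_k$ is bounded. For every $y$ we have $h(P_ky)=h(y-Q_ky_-)\le h(y)$, because $-Q_ky_-\in K$. Hence, for each fixed $d$,

$$r_k[\,h(c(x_k))-h(c(x_k)+A_kd)\,]\le\psi_k(0)-\psi_k(d)+\tfrac12d^TB_kd<g_k^Tp_k+\tfrac12M_2|d|^2.$$

Dividing by $r_k$ and taking limits gives $h(c(x^*))\le h(c(x^*)+A(x^*)d)$. This settles the infeasible case.

Suppose now that $x^*$ is feasible and satisfies the Mangasarian–Fromovitz condition with the vector $z$. Put $v_k=h(c(x_k))$. Let $G_k$ consist of the rows of $A_k$ indexed by $E$. For large $k$ it has the bounded right inverse $R_k=G_k^T(G_kG_k^T)^{-1}$, and $z_k:=z-R_kG_kz\to z$. Define

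$$e_k=-R_kc_E(x_k)+Cv_kz_k,$$

where $c_E$ is the vector of equality constraints and $C>0$ is a constant.

The equality components of $c(x_k)+A_ke_k$ vanish. If $C$ is large enough, the components belonging to inequalities active at $x^*$ are nonnegative for large $k$. Indeed, $c_i(x_k)\ge-O(v_k)$ and $R_kc_E(x_k)=O(v_k)$, while $(A_kz_k)_i$ has a positive limit. For large $k$, the projection $P_k$ keeps no other components. Therefore

$$\tfrac12M_1|p_k|^2\le\psi_k(p_k)\le\psi_k(e_k)=\tfrac12e_k^TB_ke_k=O(v_k^2).$$

Now (5.1) gives $r_kv_k=\psi_k(0)<g_k^Tp_k+\psi_k(p_k)\le C'v_k$ for a constant $C'$. This is impossible as $r_k\to\infty$. ∎

If $\{x_k\}$ is bounded and $r_k\to\infty$, a point $x^*$ as in the proposition exists. If also $h(c(x_k))$ has a nonzero limit, then $x^*$ is infeasible, and we recover [8, Lemma 4.4].

When the limit is zero, [8, Lemma 4.5] asserts convergence of a subsequence to a *singular stationary point*. This is defined there as a feasible limit of infeasible points $w_j$ with

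$$\frac{\min_{d\in R^n}h(c(w_j)+A(w_j)d)}{h(c(w_j))}\to1. \tag{5.2}$$

We do not recover that assertion, because Example 6.1 shows it to be false as stated. Proposition 5.1 replaces it.

## 6. Examples

In all three examples $n=1$, $B_k=1$, and $r_0=1$. The first two use the $l_1$ norm.

*Example* 6.1. Minimize $x$ subject to $x^2=0$, starting from $x_0=-1$. At any $w\ne0$ the linearized constraint is solvable. So there is no infeasible stationary point. The ratio in (5.2) is always zero, so there is no singular stationary point either.

For $x_k<0$ the algorithm gives $p_k=-x_k/2$, $\tau_k=1$, and $q_k=0$. The iterates therefore stay negative and increase to a limit. If $\{r_k\}$ were bounded, Theorem 4.3 would give $x_k\to0$. But (2.5) reads $|x_k|/2+x_k^2/8\le r_kx_k^2$, which would then fail for all large $k$, a contradiction. Hence $r_k\to\infty$, and Proposition 5.1 gives $x_k\to0$. The hypotheses of [8, Lemma 4.5] hold, but its conclusion does not.

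*Example* 6.2. An infeasible accumulation point in Theorem 4.3 need not be an infeasible stationary point. Take $f=0$, the constraints $x+1=0$ and $x^2\ge0$, and $x_0=1$. For $0<x_k\le1$ we find

$$p_k=-1,\qquad\delta_k=1,\qquad\tau_k=x_k/2,\qquad q_k=0,$$

and we may take $\lambda_k=0$. The test (2.5) holds and the first trial step is accepted, so $x_k=(1-\beta/2)^k\to0$. The limit is infeasible, although $d=-1$ satisfies both linearized constraints there. The cause is the truncation of the step by $\tau_k$. Wächter and Biegler [14] exhibited a similar failure of interior point methods.

*Example* 6.3. Convexity of $h$ cannot be omitted from Theorem 4.3. Take $\|(a,b)\|=13|a-b|+|b|$, $\beta=\frac12$, $\mu=\frac14$, and

$$f(x)=-2x+8x^2-4x^3,\qquad c_1(x)=-1+6x^2-4x^3,\qquad c_2(x)=c_1(x)+x(1-x)^2,$$

with both constraints inequalities. Direct calculation gives the following values.

| $x$ | $c(x)$ | $A(x)^T$ | $f'(x)$ | $\phi(x,1)$ | $p$ | $q$ | $\Delta(x,q,1)$ |
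|---|---|---|---|---|---|---|---|
| $0$ | $(-1,-1)$ | $(0,1)$ | $-2$ | $1$ | $0$ | $2$ | $8$ |
| $1$ | $(1,1)$ | $(0,0)$ | $2$ | $2$ | $0$ | $-2$ | $-4$ |

At both points (2.5) holds, $\lambda=0$ satisfies (2.7), and $t=\frac12$ satisfies (2.6). Starting from $x_0=0$, the iterates alternate between $0$ and $1$, with constant penalty parameter and zero multipliers. The accumulation point $1$ is feasible but is not a Kuhn–Tucker point.

## REFERENCES

[1] R. Andreani, G. Haeser, and J.M. Martínez, *On sequential optimality conditions for smooth constrained optimization*, Optimization, 60 (2011), pp. 627–641.

[2] J.V. Burke, *Descent methods for composite nondifferentiable optimization problems*, Math. Programming, 33 (1985), pp. 260–279.

[3] J.V. Burke and A. Engle, *Line search and trust-region methods for convex-composite optimization*, arXiv:1806.05218, 2018.

[4] J.V. Burke and S.P. Han, *A Gauss–Newton approach to solving generalized inequalities*, Math. Oper. Res., 11 (1986), pp. 632–643.

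[5] J.V. Burke and S.P. Han, *A robust sequential quadratic programming method*, Math. Programming, 43 (1989), pp. 277–303.

[6] W. Fu and Z. Chen, *A globally convergent SQP-type method with least constraint violation for nonlinear semidefinite programming*, arXiv:2302.04567, 2023.

[7] S.P. Han, *A globally convergent method for nonlinear programming*, J. Optim. Theory Appl., 22 (1977), pp. 297–309.

[8] X.-W. Liu and Y.-X. Yuan, *A robust algorithm for optimization with general equality and inequality constraints*, SIAM J. Sci. Comput., 22 (2000), pp. 517–534.

[9] F. Oztoprak and R. Byrd, *A noise tolerant SQP algorithm for inequality constrained optimization*, arXiv:2604.14368, 2026.

[10] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York, 1971.

[11] M.J.D. Powell, *A fast algorithm for nonlinearly constrained optimization calculations*, in Numerical Analysis (Dundee, 1977), G.A. Watson, ed., Springer-Verlag, Berlin, 1978, pp. 144–157.

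[12] L. Qi and Z. Wei, *On the constant positive linear dependence condition and its application to SQP methods*, SIAM J. Optim., 10 (2000), pp. 963–981.

[13] S. Qiu and V. Kungurtsev, *A sequential quadratic programming method for optimization with stochastic objective functions, deterministic inequality constraints and robust subproblems*, arXiv:2302.07947, 2023.

[14] A. Wächter and L.T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Programming, 88 (2000), pp. 565–574.
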